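# Splitting Sparse Polynomial Zonotopes: Exponential Lower Bounds for Exact Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Splitting a sparse polynomial zonotope and converting a Taylor model to one are both done by shifting variables and expanding, which can create exponentially many generators. We ask whether a better parametrization, with arbitrarily many factors and arbitrary exponents, can always describe the same sets sparsely. It cannot. There is a sparse polynomial zonotope with $s+1$ generators and exponents at most $s$ for which every exact decomposition into finitely many pieces of diameter below one has a piece with at least $\binom{2s}{s}$ generators. For the graph of a monomial in $s$ variables over a box that avoids the coordinate hyperplanes, plain expansion is exactly optimal if each exponent is at most half the previous one. More than $2^{s^{1/3}-2}$ generators are needed for such a graph even if all exponents equal one. The proofs rest on lower bounds for the number of terms in a product of polynomials that are independent of the degrees and of the number of variables.

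**Index Terms**—Sparse polynomial zonotopes, Taylor models, splitting, lower bounds, sparse polynomials.

## I. Introduction

Many verification algorithms split a set once its enclosure becomes too coarse. The cost is usually measured by the number of pieces. For a sparse set representation the size of a single piece matters as well, and this size is the subject of this paper.

### A. State of the Art

Polynomial zonotopes [1] are polynomial images of a cube. The sparse polynomial zonotopes (SPZs) of Kochdumper and Althoff [2] store one generator for each monomial that occurs, and support linear maps, Minkowski sums, and quadratic maps at polynomial cost. In contrast, the conversion of a Taylor model [3] in [2, Prop. 4] has complexity $\mathcal O(n^{4+n}\log n)$ in dimension $n$, because the domain is moved to the unit cube and all monomials are expanded. The same expansion is used to split SPZs for intersection checking and plotting [4], [5]. Huang et al. [5] prove that intersection checking is NP-hard and that cyclic splitting converges.

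The cost of these algorithms does not show that the resulting sets are complicated, since one set has many parametrizations. Compact parametrizations are known for polytopes [6], [7], and Fernando and Ueno [8] realize large classes of semialgebraic sets as polynomial images of balls and cubes. We know of no lower bound for splitting or conversion that covers all parametrizations.

Such a bound requires control over cancellation in products of polynomials. By a lemma of Hajós [9], a nonzero polynomial with $h$ terms vanishes to order less than $h$ at every point with nonzero coordinates; see [10] for refinements. Forbes et al. [11, Cor. 6.13] show that every nonzero multiple of $(1+x_1)\cdots(1+x_s)$ has at least $2^s$ terms. Their argument uses a common zero of the factors with nonzero coordinates, which need not exist after reparametrization.

Chuyoon and Shpilka [12, Thm. 1.8] prove that a polynomial with $h$ terms and degree at most $\delta$ in each variable has at most $\delta\log_2 h$ non-monomial irreducible factors. For a product of $s$ non-monomial polynomials this gives $h\ge 2^{s/\delta}$. The bound becomes trivial for large $\delta$, and SPZs place no limit on $\delta$.

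### B. Overview

Consider the graph of the monomial $x_1^{d_1}\cdots x_s^{d_s}$, where $d_1\ge\dots\ge d_s\ge1$. Over $[-1,1]^s$ it is an SPZ with $s+1$ generators, and this remains true over $[0,1]^s$. We show that over $[\frac12,1]^s$ every exact representation has

- a) at least $\prod_k(1+d_k/k)$ generators, which equals $\binom{2s}{s}$ if all $d_k=s$;
- b) at least $\prod_k(1+d_k)$ generators if $d_k\ge 2d_{k+1}$ for all $k<s$, which is exactly the number produced by expansion;
- c) more than $2^{s^{1/3}-2}$ generators, even if all $d_k=1$.

Sec. II defines the problem and gives the upper bounds. Sec. III derives the bounds for products of polynomials. In Sec. IV we prove a)–c) and extend them to arbitrary splitting rules, to every exponent matrix that contains the linear monomials, to full-dimensional sets, and to sufficiently tight enclosures of bounded degree. Sec. V evaluates the bounds on examples.

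### C. Notation

For $a\in\mathbb Z^p$ we write $\alpha^a=\alpha_1^{a_1}\cdots\alpha_p^{a_p}$. The support of a complex Laurent polynomial $f=\sum_a f_a\alpha^a$ is the set of all $a$ with $f_a\ne0$. Its cardinality is $\#f$, and its convex hull is the Newton polytope of $f$. The space $\mathcal L(f)\subseteq\mathbb Q^p$ is spanned by the differences of points in the support. For $w\in\mathbb Q^p$, the initial form $\mathrm{in}_w f$ consists of the terms that minimize $w^Ta$.

The torus is $\mathbb T^p=(\mathbb C\setminus\{0\})^p$, and varieties are Zariski closed subsets of it. The order of $f$ at a point is the lowest degree occurring in its Taylor expansion there. The operators $\theta_j=\alpha_j\,\partial/\partial\alpha_j$ are the partial derivatives in logarithmic coordinates. For every polynomial $P$,
$$P(\theta)f=\sum_a P(a)f_a\alpha^a. \tag{1}$$

## II. Splitting of Sparse Polynomial Zonotopes

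We begin with the set representation and its size.

**Definition 1:** (Sparse Polynomial Zonotope) [2] *Given $G\in\mathbb R^{n\times h}$ and $E\in\mathbb N_0^{p\times h}$ with columns $G_i$ and $E_i$, the associated SPZ is*
$$\mathcal{PZ}=\Big\{\sum_{i=1}^h\alpha^{E_i}G_i\ \Big|\ \alpha\in[-1,1]^p\Big\}.$$
*The $G_i$ are its generators and the $\alpha_j$ its factors. For a set $\mathcal S$, we denote by $\mathrm{gen}(\mathcal S)$ the smallest $h$ among all SPZs equal to $\mathcal S$.*

An independent generator in the sense of [2] is a generator with a factor of its own. Hence $h$ counts generators of both kinds, including a constant offset. The minimum ranges over all $p$, $E$, and real $G$, and linear maps do not increase it.

**Definition 2:** (Restriction) *Given a box $\mathcal D\subseteq[-1,1]^p$ with nonempty interior, $\mathcal{PZ}|_{\mathcal D}$ is the set obtained by restricting $\alpha$ to $\mathcal D$ in Def. 1.*

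Restrictions are the pieces produced by repeated bisection of factors. They are also the sets defined by Taylor models with domain $\mathcal D$ and zero remainder. Let $N(E)$ be the number of vectors in $\mathbb N_0^p$ that are componentwise at most some column of $E$.

**Proposition 1:** (Upper Bounds) *For every box, $\mathrm{gen}(\mathcal{PZ}|_{\mathcal D})\le N(E)$. If each interval of $\mathcal D$ has $0$ as its midpoint or as an endpoint, then $\mathrm{gen}(\mathcal{PZ}|_{\mathcal D})\le h$.*

*Proof:* For the first bound, parametrize each interval affinely, expand, and collect equal monomials. For the second, parametrize each interval by $u\alpha_j$ or $u\alpha_j^2$ with a suitable $u\in\mathbb R$. This turns monomials into monomials. ∎

The first bisection of each factor is therefore free, although expansion may produce exponentially many generators for it. To study further splits we use the following sets.

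**Definition 3:** (Monomial Graph, Patch) *Given $E\in\mathbb N_0^{s\times n}$ whose first $s$ columns form the identity matrix $I_s$, let*
$$\mathcal M_E=\big\{(x^{E_1},\dots,x^{E_n})\ \big|\ x\in[-1,1]^s\big\}.$$
*For $E=[I_s~d]$ we write $\mathcal M_d$. A patch of $\mathcal M_E$ is a compact subset whose projection onto the first $s$ coordinates has positive Lebesgue measure and contains no point with a zero coordinate.*

Every SPZ with exponent matrix $E$ is a linear image of $\mathcal M_E$, so $\mathcal M_E$ is the worst case for this matrix.

**Example 1:** *The curve $\{(x,x^3)\mid x\in[-1,1]\}$ has two generators. So does its half $x\in[0,1]$, which is parametrized by $(\alpha^2,\alpha^6)$. The quarter $x\in[\frac12,1]$ is a patch. Expansion gives it four generators, and Theorem 3 shows that three are impossible.*

## III. Number of Terms in a Product

A parametrization of a patch of $\mathcal M_d$ consists of polynomials $g_1,\dots,g_s$ and the product $g_1^{d_1}\cdots g_s^{d_s}$. Long products can be sparse, as $(1-\alpha)(1+\alpha)(1+\alpha^2)\cdots(1+\alpha^{2^j})$ shows. The following condition limits such cancellation.

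**Definition 4:** (Transversal) *Nonzero Laurent polynomials $g_1,\dots,g_s$ are transversal if there are linearly independent vectors $v_i\in\mathcal L(g_i)$, $i=1,\dots,s$.*

By multilinearity of $v_1\wedge\dots\wedge v_s$, each $v_i$ can be chosen as a difference of two points in the support of $g_i$. We use three elementary facts throughout:

1. Newton polytopes add under multiplication, so $\mathcal L(fg)=\mathcal L(f)+\mathcal L(g)$. Initial forms are multiplicative.
2. A monomial change of variables, given by a matrix in $GL_p(\mathbb Z)$, preserves numbers of terms, orders, and transversality. A suitable change maps any given $q$-dimensional subspace of $\mathbb Q^p$ to the span of the first $q$ unit vectors.
3. Substituting generic nonzero constants for $\alpha_1,\dots,\alpha_q$ replaces the support of $f$ and the space $\mathcal L(f)$ by their projections onto the remaining coordinates.

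### A. Preliminary Results

We measure how far a variety is from satisfying a relation among few monomials.

**Definition 5:** (Free Variety) *An irreducible variety $\mathcal Z\subseteq\mathbb T^p$ is $q$-free if any $q$ or fewer monomials with linearly independent exponent vectors are algebraically independent over $\mathbb C$ as functions on $\mathcal Z$.*

The first lemma follows from a result of Ax [13], in the form given by Rosenlicht [14, Prop. 4]: Let $K_0\subseteq K$ be fields of characteristic zero, let $\gamma_i\in K_0$ be linearly independent over $\mathbb Q$, and let $y_i\in K\setminus\{0\}$. If $\sum_i\gamma_i\,\mathrm dy_i/y_i=0$ in the module of differentials $\Omega_{K/K_0}$, then all $y_i$ are algebraic over $K_0$.

**Lemma 1:** (Normal Vectors) *Let $\mathcal Z$ be $q$-free, and let $K$ be the algebraic closure of its function field. If $\ell\in K^p\setminus\{0\}$ satisfies*
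$$\sum_{j=1}^p\ell_j\,\mathrm d\alpha_j/\alpha_j=0\quad\text{in }\Omega_{K/\mathbb C}, \tag{2}$$
*then $\mathbb C(\ell_1,\dots,\ell_p)$ has transcendence degree at least $q$ over $\mathbb C$.*

*Proof:* Let $\gamma_1,\dots,\gamma_t$ be a basis of the additive group generated by the $\ell_j$. Then $\ell=\sum_i\gamma_ia_i$ with linearly independent $a_i\in\mathbb Z^p$. With $y_i=\alpha^{a_i}$, equation (2) reads $\sum_i\gamma_i\,\mathrm dy_i/y_i=0$. The $y_i$ are thus algebraically dependent over $\mathbb C$, so $t>q$. The same relation holds in $\Omega_{K/\mathbb C(\ell)}$, so all $y_i$ are algebraic over $\mathbb C(\ell)$. Since $y_1,\dots,y_q$ are algebraically independent over $\mathbb C$, the claim follows. ∎

The second lemma is a standard regularity estimate.

**Lemma 2:** (Matrices of Linear Forms) *Let $R_j$ be the space of forms of degree $j$ on a complex vector space $U$ of finite dimension at least two. Let $B(u)$ be a $c\times r$ matrix of linear forms that has rank $c\ge1$ for every $u\in U\setminus\{0\}$. Then multiplication by $B$ maps $R_{j-1}^{\,r}$ onto $R_j^{\,c}$ for every $j\ge c$.*

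*Proof:* On the projective space of $U$, the matrix defines a surjection $\mathcal O(-1)^r\to\mathcal O^c$ with kernel $\mathcal K$. The Buchsbaum–Rim complex of a surjection of vector bundles is exact [15, App. B.2]. It gives a finite resolution of $\mathcal K$ whose $i$-th term, $i=1,2,\dots$, is a sum of copies of $\mathcal O(-c-i)$. For $j\ge c$ and $i\ge1$ we have $H^i(\mathcal O(j-c-i))=0$. Hence $H^1(\mathcal K(j))=0$, so the map twisted by $\mathcal O(j)$ is surjective on global sections. ∎

### B. Products of Powers

We treat one irreducible polynomial before passing to products. For $\rho=1$, the next statement is the lemma of Hajós.

**Proposition 2:** (Single Power) *Let $\pi$ be an irreducible Laurent polynomial in $\rho\ge1$ variables with $\mathcal L(\pi)=\mathbb Q^\rho$. Every nonzero multiple $f$ of $\pi^d$ in these variables satisfies $\#f\ge\binom{\rho+d}{\rho}$.*

*Proof:* The hypersurface $\mathcal Z=\{\pi=0\}$ is $(\rho-1)$-free. Otherwise $\pi$ would divide a nonzero $g$ with $\dim\mathcal L(g)<\rho$, contrary to fact 1. The vector $\ell=(\theta_1\pi,\dots,\theta_\rho\pi)$ does not vanish identically on $\mathcal Z$ and satisfies (2). After division by a nonzero entry, its other $\rho-1$ entries are algebraically independent by Lemma 1. Thus no nonzero homogeneous polynomial in $\ell$ vanishes identically on $\mathcal Z$.

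Suppose that $\#f<\binom{\rho+d}{\rho}$. Then some nonzero polynomial $P$ of degree $k\le d$ vanishes on the support of $f$, and $P(\theta)f=0$ by (1). Write $f=\pi^mg$ with $m\ge d$ and $\pi\nmid g$, and let $P_k$ be the part of $P$ of degree $k$. The product rule gives
$$P(\theta)f\equiv\frac{m!}{(m-k)!}\,g\,\pi^{m-k}P_k(\ell)\pmod{\pi^{m-k+1}}.$$
Hence $P_k(\ell)$ vanishes on $\mathcal Z$, a contradiction. ∎

The bound is attained by $(1+\alpha_1+\dots+\alpha_\rho)^d$.

**Theorem 1:** (Product of Powers) *Let $f\ne0$ be divisible by each of $g_1^{d_1},\dots,g_s^{d_s}$. Define $r_1,\dots,r_s$ by $r_1+\dots+r_i=\dim(\mathcal L(g_1)+\dots+\mathcal L(g_i))$. Then*
$$\#f\ \ge\ \prod_{i=1}^s\binom{r_i+d_i}{r_i}=\prod_{i=1}^s\prod_{j=1}^{r_i}\Big(1+\frac{d_i}{j}\Big). \tag{3}$$

*Proof:* We use induction on $\sum_ir_i$, the case $\sum_i r_i=0$ being trivial. Let $i$ be the first index with $r_i>0$. Choose an irreducible non-monomial factor $\pi$ of $g_i$, and put $\rho=\dim\mathcal L(\pi)$. After a monomial change of variables and division of $\pi$ by a monomial, $\pi$ involves only $\alpha_1,\dots,\alpha_\rho$.

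Regard $f$ as a Laurent polynomial in the other variables. Each nonzero coefficient is a multiple of $\pi^{d_i}$, so Prop. 2 applies to it. If $f'$ results from substituting generic constants for $\alpha_1,\dots,\alpha_\rho$, then
$$\#f\ge\binom{\rho+d_i}{\rho}\,\#f'.$$
Since $\mathcal L(\pi)\subseteq\mathcal L(g_i)$ and $\mathcal L(g_j)=\{0\}$ for $j<i$, the substitution lowers $r_i$ by $\rho$ and leaves the other $r_j$ unchanged. The claim follows from the induction hypothesis for $f'$ and
$$\binom{\rho+d_i}{\rho}\binom{r_i-\rho+d_i}{r_i-\rho}\ge\binom{r_i+d_i}{r_i},$$
which holds because $1+d_i/j$ decreases with $j$. ∎

### C. Products without Repeated Factors

If all $d_i=1$ and $\dim\mathcal L(g_1)=s$, then (3) may give only $s+1$. In this case we obtain high multiplicity from the common zeros of several $g_i$.

#### 1) Common Zeros

Transversal polynomials need not have a common zero in the torus, as $1+\alpha_1+\alpha_2$ and $1+\alpha_1+2\alpha_2$ show. We therefore pass to initial forms.

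We use Bernstein's theorem [16]: Given $p$ Laurent polynomials in $p$ variables, suppose that for no $w\ne0$ their initial forms have a common zero in $\mathbb T^p$. Then the number of their common zeros in $\mathbb T^p$, counted with multiplicity, is the normalized mixed volume of their Newton polytopes. This mixed volume is positive if the polytopes contain segments with linearly independent directions, one from each polytope [17, Thm. 5.1.8].

**Lemma 3:** (Common Zero) *Given transversal $g_1,\dots,g_s$ and $1\le k\le s$, there is $w\in\mathbb Q^p$ such that $\mathrm{in}_wg_1,\dots,\mathrm{in}_wg_k$ have a common zero in $\mathbb T^p$ and $\mathrm{in}_wg_{k+1},\dots,\mathrm{in}_wg_s$ are transversal.*

*Proof:* Append binomials to obtain $p$ transversal polynomials $g_1,\dots,g_p$. For $i>k$, let $\tilde g_i$ have the same support as $g_i$ and generic coefficients.

For every $w$, the differentials of the $\mathrm{in}_w\tilde g_i$ are linearly independent at all their common zeros in $\mathbb T^p$. To see this, divide each initial form by one of its monomials and apply Sard's theorem to the resulting constant terms. Only finitely many tuples of initial forms occur, so almost every choice of coefficients works for all $w$.

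The system $g_1,\dots,g_k,\tilde g_{k+1},\dots,\tilde g_p$ has positive mixed volume. By Bernstein's theorem, its initial forms have a common zero $z\in\mathbb T^p$ for some $w$, possibly $w=0$. If a Laurent polynomial $g$ vanishes at $z$ and $a_0$ lies in its support, then
$$(\theta_1g,\dots,\theta_pg)(z)=\sum_ag_az^a(a-a_0).$$
These vectors are linearly independent for $g=\mathrm{in}_w\tilde g_i$, $i>k$. By multilinearity, the $\mathrm{in}_w\tilde g_i$ are transversal. They have the same supports as the $\mathrm{in}_wg_i$, which proves the claim. ∎

#### 2) Multiplicity along a Free Variety

Next we count linearly independent derivatives, in the spirit of Nisan and Wigderson [18]. Their independence comes from the curvature of the variety in logarithmic coordinates.

**Lemma 4:** (Multiplicity) *Let $c,k\ge1$, and let $\mathcal Z\subset\mathbb T^p$ be a $(3c+k-1)$-free variety of codimension $c$. If $f\ne0$ has order at least $k$ at every point of $\mathcal Z$, then $\#f>2^k$.*

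*Proof:* Let $r=p-c$, and let $K$ be as in Lemma 1. Number the variables so that $\alpha_1,\dots,\alpha_r$ form a transcendence basis of $K$. Let $\partial_1,\dots,\partial_r$ be the derivations of $K$ over $\mathbb C$ with $\partial_i\alpha_j=\delta_{ij}\alpha_j$ for $j\le r$. For $b=1,\dots,c$, define a vector and a matrix of rational functions on $\mathcal Z$ by
$$\nu_b=\big(\partial_i\alpha_{r+b}/\alpha_{r+b}\big)_{i\le r},\qquad Q_b=\big(\partial_j\nu_{b,i}\big)_{i,j\le r}.$$

*Curvature:* We claim that
$$\operatorname{rank}\sum_b\lambda_bQ_b\ge2c+k\qquad\text{for all }\lambda\in K^c\setminus\{0\}. \tag{4}$$
Scale $\lambda$ so that one entry is $1$. The vector $\ell=(-\sum_b\lambda_b\nu_b,\ \lambda)$ satisfies (2). The rank of the matrix with columns $\partial_j\ell$ is the transcendence degree of $\mathbb C(\ell)$, which is at least $3c+k-1$ by Lemma 1. In this matrix, the terms involving derivatives of $\lambda$ form a matrix of rank at most $c-1$. The remaining terms form $-\sum_b\lambda_bQ_b$, padded with zero rows. This proves (4).

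By the Nullstellensatz, (4) means that a power of each $\lambda_b$ lies in the ideal generated by the minors of size $2c+k$, over the function field of $\mathcal Z$. These identities specialize at a generic point $z\in\mathcal Z$. Hence (4) also holds for the matrices $Q_b(z)$ and all $\lambda\in\mathbb C^c\setminus\{0\}$.

For $u\in\mathbb C^r$, let $B(u)$ be the $c\times r$ matrix with rows $(Q_b(z)u)^T$. It has rank less than $c$ exactly on the union of the kernels of the matrices $\sum_b\lambda_bQ_b(z)$ with $\lambda\neq0$. This union is a closed cone of dimension at most $(c-1)+(r-2c-k)$. Thus there is a subspace $U\subseteq\mathbb C^r$ of dimension $c+k+1$ on which $B$ satisfies the hypothesis of Lemma 2.

*Derivatives:* Use logarithmic coordinates $(u,t)\in\mathbb C^r\times\mathbb C^c$ centered at $z$. Since $z$ is generic, $\mathcal Z$ is locally the graph of a holomorphic map $t=\psi(u)$, and the Hessian of $\psi_b$ at $0$ is $Q_b(z)$. Let $m\ge k$ be the smallest order of $f$ on $\mathcal Z$, which is attained at $z$. Then
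$$f=\Phi_u\big(t-\psi(u)\big)+O\big(\|t-\psi(u)\|^{m+1}\big),$$
where $\Phi_u$ is a form of degree $m$ that depends holomorphically on $u$, and $\Phi_0\ne0$.

For $e\in\mathbb C^r$, differentiate $f$ exactly $m$ times in the constant direction $(e,\psi'(0)e)$. At the point $(u,\psi(u))$ the result is
$$m!\,\Phi_u\big((\psi'(0)-\psi'(u))e\big)=(-1)^mm!\,\Phi_0\big(B(u)e\big)+O\big(\|u\|^{m+1}\big).$$
By (1), all these derivatives lie in the span of the monomials of $f$. Restricting to $\mathcal Z$ and taking the Taylor term of degree $m$ is a linear operation. Therefore the space $V\subseteq R_m$ spanned by the forms $u\mapsto\Phi_0(B(u)e)$ on $U$ satisfies $\dim V\le\#f$.

*Counting:* Let $\widehat\Phi\ne0$ be the symmetric multilinear form belonging to $\Phi_0$. By polarization, $V$ contains $\widehat\Phi(B(u)e_1,\dots,B(u)e_m)$ for all $e_1,\dots,e_m\in\mathbb C^r$. Applying Lemma 2 to one tensor factor at a time shows that
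$$B^{\otimes m}:\ R_{c-1}\otimes(\mathbb C^r)^{\otimes m}\longrightarrow R_{c+m-1}\otimes(\mathbb C^c)^{\otimes m}$$
is surjective. Composing with $\widehat\Phi$, we find that products of elements of $R_{c-1}$ and $V$ span $R_{c+m-1}$. Consequently
$$\#f\ge\dim V\ge\frac{\dim R_{c+m-1}}{\dim R_{c-1}}=\prod_{j=c}^{c+m-1}\Big(1+\frac{c+k}{j}\Big)>2^k,$$
because the first $k$ terms of the product exceed $2$. ∎

#### 3) Descent to a Coset

A variety that is not free can be cut by a coset of a subtorus so that its codimension drops. This device is familiar from the theory of anomalous subvarieties [19].

**Lemma 5:** (Coset) *Let $k\ge1$, $f\ne0$, and $\#f\le2^k$. Suppose that $f$ has order at least $k$ at every point of an irreducible variety $\mathcal Z$ of codimension $c$. Then, after a monomial change of variables, $f$ vanishes identically on a set $\{\alpha_1=z_1,\dots,\alpha_q=z_q\}$ with nonzero constants $z_j$ and*
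$$q\le\sum_{j=1}^c(3j+k-1).$$

*Proof:* We use induction on $c$, which is positive since $f\ne0$. By Lemma 4, $\mathcal Z$ is not $(3c+k-1)$-free. After a monomial change of variables, $\alpha_1,\dots,\alpha_t$ are therefore algebraically dependent on $\mathcal Z$ for some $t\le3c+k-1$.

Fix these variables at their values at a point of $\mathcal Z$. By the fiber dimension theorem, the corresponding fiber of $\mathcal Z$ has a component $\mathcal Z'$ of dimension at least $p-c-(t-1)$. Its codimension in $\mathbb T^{p-t}$ is at most $c-1$.

If the restriction of $f$ to this torus is zero, we are done; this is necessarily the case for $c=1$. Otherwise the restriction has at most $2^k$ terms and order at least $k$ on $\mathcal Z'$, so the induction hypothesis applies to it. ∎

We now combine Lemmas 3 and 5.

**Theorem 2:** (Transversal Product) *Let $k\in\mathbb N_0$. If a nonzero complex Laurent polynomial $f$ with $\#f\le2^k$ is divisible by a product of $s$ transversal polynomials, then $s<(k+1)^3$.*

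*Proof:* We use induction on $k$. For $k=0$, $f$ is a monomial and $s=0$. Let $k\ge1$. We may assume $s\ge k$.

Denote the transversal polynomials by $g_1,\dots,g_s$. Replace them and $f$ by the initial forms from Lemma 3, which does not increase $\#f$. An irreducible component of the common zeros of $g_1,\dots,g_k$ has codimension at most $k$, and $f$ has order at least $k$ on it. By Lemma 5, we may assume that $f$ vanishes when $\alpha_1,\dots,\alpha_q$ take certain nonzero values, where $q\le(5k^2+k)/2$.

Regard $f$ as a Laurent polynomial in $\alpha_{q+1},\dots,\alpha_p$. Every nonzero coefficient has a zero in $\mathbb T^q$ and hence at least two terms. Substituting *generic* constants for $\alpha_1,\dots,\alpha_q$ thus leaves a nonzero polynomial with at most $2^{k-1}$ terms.

The corresponding projection of exponents has a kernel of dimension $q$. Hence at least $s-k-q$ of the polynomials $g_{k+1},\dots,g_s$ remain transversal. The induction hypothesis gives
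$$s<k^3+k+\tfrac12(5k^2+k)<(k+1)^3.\qquad∎$$

Theorem 2 also restricts how an arbitrary sparse polynomial can factor, whatever its degree.

**Corollary 1:** (Factorization) *Every nonzero complex Laurent polynomial with at most $2^k$ terms is the product of a monomial, of $t_1$ irreducible polynomials, and of a Laurent polynomial in $t_2$ monomials, where $t_1+t_2<(k+1)^3$.*

*Proof:* Let $\pi_1,\dots,\pi_t$ be the non-monomial irreducible factors, listed with multiplicity. By Rado's theorem [20], the largest size of a transversal subfamily equals the minimum of $t-|\mathcal I|+\dim\sum_{i\in\mathcal I}\mathcal L(\pi_i)$ over all index sets $\mathcal I$. For a minimizing set, let $t_1=t-|\mathcal I|$ and $t_2=\dim\sum_{i\in\mathcal I}\mathcal L(\pi_i)$, and apply Theorem 2. ∎

## IV. Lower Bounds for Set Operations

We now return to SPZs.

**Theorem 3:** (Size of a Patch) *Let $d_1\ge\dots\ge d_s\ge1$. If an SPZ with $h$ generators is a patch of $\mathcal M_d$, then*

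- *a) $h\ge\prod_{k=1}^s(1+d_k/k)$;*
- *b) $h\ge\prod_{k=1}^s(1+d_k)$, provided that $d_k\ge2d_{k+1}$ for all $k<s$;*
- *c) $h>2^{s^{1/3}-2}$.*

*Under the condition in b), $\mathrm{gen}(\mathcal M_d|_{\mathcal D})=\prod_k(1+d_k)$ for every box $\mathcal D$ as in Def. 2 that avoids the coordinate hyperplanes.*

*Proof:* Let $g_1,\dots,g_s,f$ be the coordinate polynomials of the SPZ, so that $\#f\le h$. The equation $f=\prod_ig_i^{d_i}$ holds on the cube of factors and hence identically.

The image of $(g_1,\dots,g_s)$ has positive measure. By Sard's theorem, its Jacobian has rank $s$ at some point, and therefore at a point $\alpha$ with nonzero coordinates. The vectors $(\theta_jg_i(\alpha))_j=\sum_ag_{i,a}\alpha^aa$ are then linearly independent. By multilinearity, there are linearly independent $a_1,\dots,a_s$ with $a_i$ in the support of $g_i$.

The image of $\alpha=0$ belongs to the patch, so $g_i(0)\ne0$. Thus $0$ is in the support of $g_i$, and $a_i\in\mathcal L(g_i)$. The $g_i$ are therefore transversal, and Theorem 2 with $k=\lceil\log_2h\rceil$ yields c).

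In the notation of Theorem 1, transversality gives $r_1+\dots+r_i\ge i$ for all $i$. Order the terms $1+d_i/j$ of (3) lexicographically by $(i,j)$. There are at least $s$ of them. The $k$-th term satisfies $k=r_1+\dots+r_{i-1}+j$, so $i\le k$ and $j\le k-i+1$. For $k\le s$ it is therefore at least
$$1+\frac{d_i}{k-i+1}\ge1+\frac{d_k}{k},$$
which proves a). Under the condition in b), we have $d_i\ge2^{k-i}d_k\ge(k-i+1)d_k$, so the term is at least $1+d_k$. The last statement follows from Prop. 1, since $N([I_s~d])=\prod_k(1+d_k)$. ∎

### A. Splitting

The bounds do not depend on how the set is cut.

**Corollary 2:** (Splitting) *If $\mathcal M_d$ is the union of finitely many SPZs of diameter less than one, then the number of generators of one of them satisfies the bounds of Theorem 3.*

*Proof:* The pieces are compact, so those that contain $(1,\dots,1)$ cover a relative neighborhood of this point. One of them has a projection of positive measure onto the first $s$ coordinates. Its points have positive coordinates because of the bound on the diameter, so it is a patch. ∎

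For $d=(s,\dots,s)$, a set with $s+1$ generators thus always has a piece with at least $\binom{2s}{s}\ge4^s/(2s+1)$ generators.

### B. Conversion of Taylor Models

The set $\mathcal M_d|_{[1/2,1]^s}$ is given by a Taylor model with one monomial per coordinate. For $d=(s,\dots,s)$, its number of variables and its exponents are at most the dimension, as in the complexity analysis of [2, Prop. 4]. By Theorem 3, every exact conversion has exponential output size on these inputs.

The same holds for the conversion of constrained polynomial zonotopes [21] to SPZs. They describe this set with $s+1$ generators and the $s$ linear constraints $4\alpha_k-\alpha_{s+k}=3$.

The comparison with plain expansion extends to all monomial graphs.

**Corollary 3:** (General Exponent Matrix) *Let $E$ be as in Def. 3, with distinct columns that have at most $\sigma$ nonzero entries each. If an SPZ with $h$ generators is a patch of $\mathcal M_E$, then*
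$$N(E)\le\sigma!\,h^2\qquad\text{and}\qquad N(E)\le\big\lfloor(\log_2h+2)^3\big\rfloor!\;h^2.$$

*Proof:* Distinct monomials are linearly independent on a set of positive measure. Hence the patch spans $\mathbb R^n$, and $n\le h$.

Consider a column with nonzero entries $d_1\ge\dots\ge d_t$, $t\ge1$. A linear image of the patch is a patch of $\mathcal M_d$. Theorem 3 gives $t<(\log_2h+2)^3$ and
$$\prod_{k=1}^t(1+d_k)\le t!\prod_{k=1}^t(1+d_k/k)\le t!\,h.$$
The left side counts the vectors below this column. Summing over the nonzero columns proves both bounds. ∎

For each monomial graph over a box that avoids the coordinate hyperplanes, expansion is therefore at most quasi-polynomially larger than the best representation.

### C. Full-Dimensional Sets and Enclosures

Monomial graphs have empty interior. The bounds persist for a set that is the closure of its interior, at the price of one exponent with $\mathcal O(\kappa^2)$ binary digits, where $\kappa=d_1+\dots+d_s$.

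**Proposition 3:** (Full Dimension) *Let $\mu=2^{\kappa^2+1}$. Corollary 2 remains true if $\mathcal M_d$ is replaced by the following SPZ with $s+3$ generators:*
$$\big\{(x,\ y,\ x^d+y^\mu\beta)\ \big|\ x\in[-1,1]^s,\ y,\beta\in[-1,1]\big\}.$$

*Proof:* The slice $y=0$ is a copy of $\mathcal M_d$. As in Corollary 2, some piece has only positive $x$-coordinates, and its slice $y=0$ has an $x$-projection of positive measure. Let $(g,y,f)$ be its coordinate polynomials and $h$ its number of generators. We may assume $h\le2^\kappa$, since none of the claimed bounds exceeds $2^\kappa$.

Partition the cube according to which factors are zero. For one of these finitely many parts, the zeros of $y$ in that part have an image of positive measure under $g$. Set the factors that vanish on this part to zero. In the remaining factors, $y$ has a zero $z$ in the cube with nonzero coordinates.

On the cube we have $|f-g^d|\le|y|^\mu$. The directions pointing from $z$ into the cube contain an open set, so $f-g^d$ has order at least $\mu$ at $z$. This polynomial has at most $h+h^\kappa\le\mu$ terms. If it were nonzero, (1) would give a product of fewer than $\mu$ first-order operators that removes all its terms but one. The remaining term would vanish at $z$, which is impossible. Hence $f=g^d$, and $(g,f)$ parametrizes a patch of $\mathcal M_d$ with at most $h$ generators. ∎

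Finally, enclosures with fewer generators can become arbitrarily tight only if their degrees grow without bound.

**Proposition 4:** (Enclosure) *Given an SPZ $\mathcal S$ and $\Delta\in\mathbb N$, there is $\varepsilon>0$ such that every SPZ of total degree at most $\Delta$ within Hausdorff distance $\varepsilon$ of $\mathcal S$ has at least $\mathrm{gen}(\mathcal S)$ generators.*

*Proof:* Otherwise, a sequence of such SPZs with $h<\mathrm{gen}(\mathcal S)$ generators converges to $\mathcal S$. Each uses at most $h\Delta$ factors. After collecting equal monomials and passing to a subsequence, all have the same exponent matrix. Distinct monomials are linearly independent on the cube, so the generator matrices are bounded. A limit point of these matrices represents $\mathcal S$ with at most $h$ generators, a contradiction. ∎

## V. Numerical Examples

Tab. I evaluates Prop. 1 and Theorem 3 for four monomial graphs. The second column is the number of generators that suffices after one bisection of each factor. The last two columns refer to the piece over $[\frac12,1]^s$, which arises after two bisections.

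**Table I:** Number of generators for pieces of $\mathcal M_d$.

| Exponents $d$ | One bisection | Two bisections: lower bound | Two bisections: expansion |
|---|---|---|---|
| $(8,4,2,1)$ | 5 | 270 | 270 |
| $(32,16,8,4,2,1)$ | 7 | 151 470 | 151 470 |
| $(10,\dots,10)$, $s=10$ | 11 | 184 756 | $11^{10}$ |
| $(20,\dots,20)$, $s=20$ | 21 | 137 846 528 820 | $21^{20}$ |

Bounds a) and b) are thus large already in low dimensions. Bound c) is of asymptotic interest, since it exceeds $s+1$ only when $s$ is in the thousands.

## VI. Conclusions

The loss of sparsity under exact splitting and exact conversion of Taylor models is, in the worst case, a property of the resulting sets. One bisection per factor is free, while a second can force exponentially many generators, whatever factors and exponents are used. For monomial graphs over boxes that avoid the coordinate hyperplanes, plain expansion is at most quasi-polynomially larger than the optimum. It is exactly optimal for a single monomial whose successive exponents at least halve.

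Two questions remain open. For the multilinear monomial, our bounds leave a gap between $2^{s^{1/3}-2}$ and $2^s$. For enclosures, the tolerance in Prop. 4 is not explicit and depends on the degree, so our results do not exclude sparse over-approximations at a prescribed tolerance.

## References

[1] M. Althoff, "Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets," in *Proc. HSCC*, 2013.

[2] N. Kochdumper and M. Althoff, "Sparse polynomial zonotopes: A novel set representation for reachability analysis," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1901.01780.

[3] K. Makino and M. Berz, "Taylor models and other validated functional inclusion methods," *Int. J. Pure Appl. Math.*, vol. 4, 2003.

[4] S. Bak, S. Bogomolov, B. Hencey, N. Kochdumper, E. Lew, and K. Potomkin, "Reachability of Koopman linearized systems using random Fourier feature observables and polynomial zonotope refinement," in *Proc. CAV*, 2022.

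[5] Y. Huang, E. Luo, S. Bak, and Y. Sun, "On the difficulty of intersection checking with polynomial zonotopes," arXiv:2305.09901.

[6] N. Kochdumper and M. Althoff, "Representation of polytopes as polynomial zonotopes," arXiv:1910.07271.

[7] S. Sigl and M. Althoff, "M-representation of polytopes," arXiv:2303.05173.

[8] J. F. Fernando and C. Ueno, "On polynomial images of a closed ball," arXiv:2401.12579.

[9] G. Hajós, "Solution of Problem 41," *Mat. Lapok*, vol. 4, 1953.

[10] F. Bihan, A. Dickenstein, and J. Forsgård, "Sparse systems with high local multiplicity," arXiv:2402.08410.

[11] M. A. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson, "Proof complexity lower bounds from algebraic circuit complexity," arXiv:1606.05050.

[12] A. Chuyoon and A. Shpilka, "On factorization of sparse polynomials of bounded individual degree," arXiv:2603.07589.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

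[14] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, 1976.

[15] R. Lazarsfeld, *Positivity in Algebraic Geometry I*. Springer, 2004.

[16] D. N. Bernstein, "The number of roots of a system of equations," *Funct. Anal. Appl.*, vol. 9, 1975.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[18] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Comput. Complexity*, vol. 6, 1997.

[19] E. Bombieri, D. Masser, and U. Zannier, "Anomalous subvarieties—structure theorems and applications," *Int. Math. Res. Not.*, 2007.

[20] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[21] N. Kochdumper and M. Althoff, "Constrained polynomial zonotopes," *Acta Informatica*, vol. 60, 2023.
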